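\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\A{\mathcal{A}}
\newcommand\X{\mathcal{X}}
\newcommand\HH{\mathcal{H}}
\newcommand\E{\mathbb{E}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\ld{\mathtt{LD}}
\newcommand\Alarm{\mathsf{Alarm}}

\title{Tight Mistake Bounds for Private Online Learning at Every $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
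\maketitle

\begin{abstract}
Differential privacy forces an online learner to make more mistakes as the number of rounds $T$ grows. Li, Wang and Ye proved that $\Omega(d\log T/\eps)$ expected mistakes are needed for every non-trivial class of Littlestone dimension $d$ when $\delta\le\eps/T$. They asked what happens for larger $\delta$, and for learners that only have to succeed with constant probability. We answer both questions. We first prove a lower bound for all $\delta$ that holds with any fixed probability below $1/2$. For constant $\eps$ and $T\ge d^2$, its order is
\[
d\cdot\min\Big\{\log T,\ \ 1/\delta,\ \ \log^{2/3}T+\sqrt{\log T\,\log(1/\delta)}\Big\}.
\]
The square-root term is new and improves on both their bound and the recent $\log^{2/3}T$ bound of Sanyal. We then give a matching learner. This determines the optimal mistake bound of every finite class against oblivious adversaries, up to a factor depending only on the class. In particular, finite classes can be learned with $o(\log T)$ mistakes whenever $\delta=T^{-o(1)}$.
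\end{abstract}

\section{Introduction}

An online learner publishes a hypothesis in every round and revises it as examples arrive. If the examples describe people, the revisions may expose them. Differential privacy (DP)~\citep{dmns} prevents this by requiring that no single example has much influence on the law of the published sequence.

Without privacy, a class of Littlestone dimension $d$ can be learned with $d$ mistakes however long the stream is~\citep{littlestone}. With privacy, \citet{gl} obtained a bound that grows logarithmically with the number of rounds $T$, and \citet{sr} asked whether growth with $T$ is necessary. \citet{lwy} showed that it is, for every class other than a single hypothesis or a complementary pair. Their lower bound is $\Omega(d\log T/\eps)$ for $(\eps,\delta)$-DP learners. It has two restrictions, both of which they posed as open problems. It needs $\delta\le\eps/T$, although no better algorithm was known for any $\delta\le1/\log T$. It also concerns only the expected number of mistakes, so it does not rule out a learner that does much better with probability $0.99$.

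\citet{sanyal} made progress on the first problem with a lower bound of order $\min\{(d/\eps)\log^{2/3}T,\ d/\delta\}$. A gap remained for $T^{-o(1)}\le\delta\le o(\log^{-2/3}T)$, even for point functions on three elements. We close this gap. Neither the known lower bound nor the known upper bound turns out to be the answer.

\subsection{Main Results}

Let $0<\eps\le1$ and $0\le\delta\le1$. Put $L=\log(2+\eps T)$ and $\lambda=\log(2+\eps/\delta)$, and define
\begin{equation}\label{eq:psi}
\Psi(T,\eps,\delta)=\min\left\{T,\ \frac1\delta,\ \frac{L}{\eps},\ \frac{L^{2/3}+\sqrt{L\lambda}}{\eps}\right\}.
\end{equation}
When $\delta=0$, the second and fourth terms are infinite.

\paragraph*{A lower bound for every $\delta$.} Let $\HH$ have Littlestone dimension $d\le T$ and contain two non-complementary hypotheses. We show that an oblivious adversary can force any $(\eps,\delta)$-DP learner to make $\Omega(d\,\Psi(T/d,\eps,\delta))$ mistakes with probability $0.49$ (Theorem~\ref{thm:lower}). For $\eps\le1$ this contains the lower bounds of \citet{lwy} and \citet{sanyal} quoted above. It is asymptotically larger than both when $L^{1/3}\ll\lambda\ll L$. For example, at constant $\eps$ and $\log(1/\delta)=\log^{2/3}T$, it raises $d\log^{2/3}T$ to $d\log^{5/6}T$.

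\paragraph*{A matching learner.} We give an $(\eps,\delta)$-DP learner for all functions on $d$ points that makes $O(d\,\Psi(T,\eps,\delta))$ mistakes in expectation (Theorem~\ref{thm:upper}). So when $\eps T\ge d^2$, our lower bound is optimal among bounds that depend only on $d,T,\eps$ and $\delta$. Moreover, every finite class with a non-complementary pair has optimal mistake bound $\Theta_\HH(\Psi(T,\eps,\delta))$.

The two questions of \citet{lwy} thus have opposite answers. Their $\Omega(\log T)$ bound holds with constant probability, but it fails for finite classes once $\delta=T^{-o(1)}$. Table~\ref{tab} compares the bounds on one class.

\begin{table}[ht]
\caption{Order of the expected mistake bound for point functions on three elements at $\eps=0.01$. The earlier bounds are from \citet{lwy}, \citet{sanyal} and \citet{dss}.}
\label{tab}
\centering\small
\begin{tabular}{lccc}
\toprule
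Range of $\delta$ & Earlier lower bound & Earlier upper bound & This work (tight)\\
\midrule
$\delta\le T^{-\Omega(1)}$ & $\log T$ & $\log T$ & $\log T$\\
$\delta=2^{-\log^\alpha T}$, $\ \frac13<\alpha<1$ & $\log^{\max\{2/3,\alpha\}}T$ & $\log T$ & $\log^{(1+\alpha)/2}T$\\
$2^{-\log^{1/3}T}\le\delta\le\log^{-2/3}T$ & $\log^{2/3}T$ & $\min\{\log T,1/\delta\}$ & $\log^{2/3}T$\\
$\delta\ge\log^{-2/3}T$ & $1/\delta$ & $1/\delta$ & $1/\delta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Private online learners for all Littlestone classes are due to \citet{gl}. \citet{lyu} made the dependence on $d$ polynomial, and \citet{lwy25} obtained logarithmic dependence on $T$ against adaptive adversaries. Subsampling gives $O(d/\delta)$ mistakes independently of $T$~\citep{dss}.

Lower bounds of order $\log T$ for $\delta$ up to about $1/\log T$ are known in two special cases: point functions on a domain that grows with $T$~\citep{clnss}, and learners whose output on an uninformative stream is concentrated~\citep{dss}. For a fixed class and an arbitrary learner, applying the theorem of \citet{lwy} to a prefix of the stream gives $\Omega(\min\{\log T,\log(1/\delta)\})$ at constant $\eps$.

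The closest work is that of \citet{sanyal}, whose general bound is in expectation and assumes $d\ge2$, $\delta\le\min\{\eps^2,1/4\}$ and $T\ge(d/\eps)^2$. Our lower bound shares several ideas with his: a random label, random nested intervals, a left--right comparison that uses the online constraint, and a variance decomposition. Nested intervals already appear in \citet{clnss}. What we add is to insert examples in groups with harmonically distributed offsets, and to bound the effect of a group through the Hilbert transform. This yields the term $\sqrt{L\lambda}$. The passage from one point to $d$ points follows \citet{lwy}.

Our learner uses the dyadic decomposition of time from continual counting~\citep{dnpr,css}, a variant of the sparse vector technique~\citep{dnrrv}, the principle behind stability-based histograms~\citep{kkmn}, and amplification by subsampling~\citep{klnrs}. Tight bounds for continual counting were recently proved by \citet{bdl} and \citet{hl}. They concern arbitrary bit streams and do not determine the mistake bound, which is governed by very sparse streams.

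\section{Preliminaries}

\paragraph*{Notation.} We write $\log$ for the logarithm in base $2$, and $[n]=\{1,\dots,n\}$. We identify $\ZZ_N$ with $\{0,\dots,N-1\}$. For $g:\ZZ_N\to\mathbb{R}$, its mean is $\bar g$, and $\|g\|_p=(\frac1N\sum_x|g(x)|^p)^{1/p}$. Hidden constants are absolute unless a subscript says otherwise.

\subsection{Online Learning}

Let $\HH\subseteq\{0,1\}^\X$. In round $t$ the learner publishes $h_t:\X\to\{0,1\}$, computed from its coins and the earlier examples, and then receives $(x_t,y_t)$. It makes a mistake if $h_t(x_t)\ne y_t$. We do not require $h_t\in\HH$. A stream is \emph{realizable} if some member of $\HH$ labels all of it correctly. The adversary is \emph{oblivious} throughout: the stream is independent of the learner's coins. The \emph{mistake bound} of a learner is its largest expected number of mistakes on a realizable stream of length $T$.

\begin{definition}[Littlestone Dimension]
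Consider a complete binary tree with a point of $\X$ at each internal node and labels $0$ and $1$ on the two edges leaving it. A root-to-leaf path then spells a sequence of examples. The tree is shattered by $\HH$ if all these sequences are realizable. We let $\ld(\HH)$ be the supremum of the depths of shattered trees.
\end{definition}

Following \citet{lwy}, we call two hypotheses \emph{non-complementary} if they agree at some point and disagree at another.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy]
Two laws $P,P'$ are $(\eps,\delta)$-close if $P(O)\le e^\eps P'(O)+\delta$ and $P'(O)\le e^\eps P(O)+\delta$ for all measurable $O$. An online algorithm is $(\eps,\delta)$-DP if the laws of its whole output sequence are $(\eps,\delta)$-close on any two streams, realizable or not, that differ in one round.
\end{definition}

\begin{fact}[Group Privacy and Composition]
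If two streams differ in at most $c$ rounds, the output laws of an $(\eps,\delta)$-DP algorithm on them are $(c\eps,ce^{c\eps}\delta)$-close. If $P_i$ and $P_i'$ are $(\eps_i,\delta_i)$-close for each $i$, then the two product laws are $(\sum_i\eps_i,\sum_i\delta_i)$-close.
\end{fact}

\section{A Lower Bound for Every \texorpdfstring{$\delta$}{delta}}
\label{sec:lower}

We first force mistakes at a single point, and then repeat the construction along a shattered tree. Full proofs are in Appendix~\ref{app:lower}.

\subsection{A Lower Bound at a Single Point}
\label{sec:single}

Fix a point $u$ and a dummy example at some other point. For a set $E$ of rounds and a label $y$, let $S^y(E)$ be the stream that has $(u,y)$ in the rounds of $E$ and the dummy elsewhere. We call the members of $E$ \emph{events}. We want a large random set $E$ on which no private learner predicts a random $y$ much better than a coin does.

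Here is the idea. Write $g(t)=h_t(u)$. Choose a random time $s$ and insert a group of about $p/\eps$ events after it. The group cannot affect $g$ before $s$. To be useful, it must therefore create a difference between $g(s+v)$ and $g(s-v)$. Take $v<2^m$ with probability roughly proportional to $1/v$. The average of $g(s+v)-g(s-v)$ is then a truncated Hilbert transform of $g$, divided by about $m$. This transform has $L^p$ norm $O(p)$. Group privacy increases probabilities by a factor $e^p$, which increases an $L^p$ norm by only a factor $e$. Hence the group moves the expected prediction at time $s+v$ by $O(p/m)$, plus a term involving $e^p\delta$.

The last term limits $p$ to about $\lambda$. To insert more events, we zoom in on a short interval at $s+v$ and start again. Each group uses $O(m)$ of the $L$ dyadic time scales, so there is room for $n\approx L/m$ groups. Their total effect is $O(np/m)$, which is small when $m$ is a large multiple of $\sqrt{Lp}$. This gives about $\sqrt{L\lambda}/\eps$ events. For $p=2$ one can do better, because the effect of a group is then controlled by a variance and these variances telescope. The total effect is $O(\sqrt n/m)$, which recovers the term $L^{2/3}$ of \citet{sanyal}.

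The precise law of the offsets is
\begin{equation}\label{eq:kappa}
\kappa_R(v)=\frac1{\nu_R}\Big(\frac1v-\frac1R\Big)\quad\text{for }v\in[R-1],\qquad\text{where }\nu_R=\sum_{v=2}^R\frac1v .
\end{equation}
To describe the zooming, cut the first $ncN^n$ rounds into $N^n$ consecutive \emph{slots} of $nc$ rounds. Number the rounds within each slot by the pairs $(i,j)\in[n]\times[c]$. View the slots as the leaves of a complete $N$-ary tree of depth $n$, in which the children of each node are numbered $0,\dots,N-1$ in order of time. Algorithm~\ref{alg:hard} draws the events. It zooms in with a longer offset than it uses for events, so that later groups usually come after the current one.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Drawing the events}\label{alg:hard}
\KwInput{positive integers $m,n,c$; accuracy $\gamma$}
\KwOutput{a set $E$ of $nc$ rounds}
$a\gets\lceil2/\gamma\rceil$, $R\gets2^m$, $R'\gets2^{am}$, $N\gets(R')^2$, $J_0\gets$ the root\;
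\For{$i=1,\dots,n$}{
 Draw $s_i$ uniformly from $\ZZ_N$\;
 \For{$j=1,\dots,c$}{
  Draw $v_{i,j}\sim\kappa_R$ and a uniform slot below child $(s_i+v_{i,j})\bmod N$ of $J_{i-1}$\;
  $t_{i,j}\gets$ round $(i,j)$ of that slot\;
 }
 Draw $v_i\sim\kappa_{R'}$ and let $J_i$ be child $(s_i+v_i)\bmod N$ of $J_{i-1}$\;
}
\Return{$E=\{t_{i,j}:i\in[n],\,j\in[c]\}$}
\end{algorithm}

\begin{theorem}\label{thm:single}
Let $0<\gamma<1/10$, $0<\eps\le1$, $0\le\delta\le1$ and $T\ge1$. There are an integer $k=\Omega_\gamma(\Psi(T,\eps,\delta))$ and a random set $E\subseteq[T]$ of size $k$ with the following property. If $y$ is an independent uniform bit, then every $(\eps,\delta)$-DP learner run on $S^y(E)$ makes at least $(1/2-4\gamma)k$ mistakes in expectation in the rounds of $E$.
\end{theorem}

\subsection{From One Point to a Shattered Tree}

As in \citet{lwy}, we split time into phases and use one node of a shattered tree in each phase. The learner errs on nearly half of the events in expectation, and it cannot err on more than all of them. This turns the bound in expectation into a bound in probability.

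\begin{theorem}\label{thm:lower}
Let $0<\beta<1/2$, $0<\eps\le1$ and $0\le\delta\le1$. Suppose $\HH$ contains two non-complementary hypotheses, and let $d$ be an integer with $1\le d\le\min\{\ld(\HH),T\}$. For every $(\eps,\delta)$-DP online learner there is a fixed realizable stream of length $T$ on which, with probability at least $\beta$, the number of mistakes is
\[
\Omega_\beta\big(d\cdot\Psi(T/d,\eps,\delta)\big).
\]
In particular, the learner's mistake bound is $\Omega(d\,\Psi(T/d,\eps,\delta))$.
\end{theorem}

One cannot take $\beta>1/2$ in general. If $|\HH|=2$, guessing the target at random gives no mistakes with probability $1/2$.

\section{A Matching Learner for Finite Classes}
\label{sec:upper}

The usual way to learn the label of one point is to raise an alarm after it has been seen often enough. An alarm that is correct at all times simultaneously needs $\Omega(\log T)$ examples, even for $\delta\approx1/\log T$~\citep{clnss}. We instead release a score that is likely to be informative at each fixed time. This is enough against an oblivious adversary. Full proofs are in Appendix~\ref{app:upper}.

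\subsection{Scoring a Sparse Stream}
\label{sec:score}

In this subsection $L\ge1$ is an integer and the rounds are $0,\dots,2^L-1$. The input is a set $E$ of events, presented as a bit stream. We will output scores $Z^E(t)$ that tend to exceed the scores $Z^\emptyset(t)$ of an independent run on the empty set.

Our only source of privacy is the following rule, which we call $\Alarm$. It draws a threshold $\xi$ with $\Pr[\xi\ge x]=1/(1+x)$ for $x\ge0$. It then receives non-negative inputs and \emph{fires} when their sum first exceeds $\xi$. Multiplying the inputs by bounded factors changes the law of the firing time by a bounded factor (Lemma~\ref{lem:alarm}).

Write $\lfloor t\rfloor_q=2^q\lfloor t/2^q\rfloor$. The \emph{level} of two distinct rounds is $\ell(s,t)=\min\{q:\lfloor s\rfloor_q=\lfloor t\rfloor_q\}\in[L]$. It satisfies
\begin{equation}\label{eq:ultra}
\ell(s',t)=\max\{\ell(s',s),\ell(s,t)\}\qquad\text{for }s'<s<t.
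\end{equation}
The $j$-th \emph{band} of width $r$ is the set of levels $\{(j-1)r+1,\dots,jr\}$. The bands partition the events before $t$ into \emph{clusters}
\[
C_{r,j}(t)=\{s\in E:s<t,\ (j-1)r<\ell(s,t)\le jr\}=E\cap\big[\lfloor t\rfloor_{jr},\ \lfloor t\rfloor_{(j-1)r}\big).
\]
Note that $C_{r,j}(t)$ changes only when $t$ reaches a multiple of $2^{(j-1)r}$.

We now outline the algorithm. Let $\delta_0$ be its additive privacy parameter and let $\Lambda\approx\log(L/\delta_0)$. A single alarm, the \emph{guard}, detects any cluster of width $\Lambda$ with at least $\Lambda$ events. It never fires on the empty set. If there is no such cluster, the events before $t$ are spread over many bands.

We would like to attach an alarm to every band and count how many have fired. But each event would then affect all bands, since we do not know on its arrival what $\ell(s,t)$ will be. Identity~\eqref{eq:ultra} lets us guess. If $s'$ is a recent predecessor of $s$ in a different cluster, then $\ell(s',s)=\ell(s',t)$, and this is usually only a little larger than $\ell(s,t)$. So we group the bands into \emph{blocks} of $m$, and let $s$ contribute only to the blocks indicated by its recent predecessors. In each block we watch one random band. Each event then affects a constant total weight of alarms.

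Suppose there are $n$ clusters of width $r$ and size about $c$. The guesses are mostly right once $n$ is well above the number of blocks, $L/(rm)$. About $n/m$ additional alarms then fire, while each block has a false alarm with probability at most $4^{-r}$. For $c=r=1$ we need $n\gg L/m+\sqrt{Lm}$, and the best $m$ gives $L^{2/3}$ events. For $c=r\approx\Lambda$ false alarms are negligible. We then need $n\gg L/(\Lambda m)+m$, and the best $m$ gives $\sqrt{L\Lambda}$ events. The algorithm treats all sizes between these two at once.

To set the parameters, let $\Lambda=4^I$ be the least power of $4$ with $2^\Lambda\ge15L/\delta_0$, and let $K=L^{2/3}+\sqrt{L\Lambda}+\Lambda$. For each \emph{scale} $i=0,\dots,I$, put
\begin{equation}\label{eq:par}
c_i=4^i,\quad r_i=\max\{2^i,2^{3i-I}\},\quad m_i=\min\big\{\lceil L^{1/3}\rceil c_i,\lfloor K/c_i\rfloor\big\},\quad B_i=\Big\lceil\frac{L}{r_im_i}\Big\rceil .
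\end{equation}
Block $b\in[B_i]$ of scale $i$ is the union of the bands of width $r_i$ with indices $(b-1)m_i+1,\dots,bm_i$. Bands above level $L$ simply have empty clusters. The \emph{$i$-predecessors} of an event $s$ are the $8c_i$ latest events before $s$, or all earlier events if there are fewer. For $s\in E$ define
\[
\omega_{i,b}(s)=\frac1{8c_i}\,\big|\{s':s'\text{ is an $i$-predecessor of $s$ and }\ell(s',s)\text{ lies in block $b$ of scale $i$}\}\big|,
\]
and put $\omega_{i,b}(s)=0$ for $s\notin E$. Algorithm~\ref{alg:score} computes the scores. All its random choices are independent.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Scoring a sparse stream}\label{alg:score}
\KwInput{integer $L$; parameter $\delta_0\in(0,1]$; set $E$, revealed online}
\KwOutput{scores $Z^E(0),\dots,Z^E(2^L-1)$}
Start one $\Alarm$, called the guard\;
For each $0\le i<I$ and $b\in[B_i]$, draw $j_{i,b}$ uniformly from $\{(b-1)m_i+1,\dots,bm_i\}$\;
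\For{$t=0,\dots,2^L-1$}{
 \ForEach{$j\in[\lceil L/\Lambda\rceil]$ such that $2^{(j-1)\Lambda}$ divides $t$}{
  Give the guard the input $4^{-\Lambda}\big(16^{|C_{\Lambda,j}(t)|}-1\big)$\;
 }
 \ForEach{$0\le i<I$ and $b\in[B_i]$, with $j=j_{i,b}$,}{
  \lIf{$2^{jr_i}$ divides $t$}{start a fresh $\Alarm$ for $(i,b)$, replacing the old one}
  \If{$2^{(j-1)r_i}$ divides $t$}{
   $Q\gets\sum_{s\in C_{r_i,j}(t)}\omega_{i,b}(s)$\;
   Give the alarm of $(i,b)$ the input $2^{r_i(10Q/c_i-3)}$\;
  }
  $A^E_{i,b}(t)\gets1$ if the current alarm of $(i,b)$ has fired, and $0$ otherwise\;
 }
 Output $Z^E(t)=\infty$ if the guard has fired, and $Z^E(t)=\sum_{i<I}\sum_bc_im_iA^E_{i,b}(t)$ otherwise\;
}
\end{algorithm}

\begin{theorem}\label{thm:score}
For every integer $L\ge1$ and $\delta_0\in[0,1]$ there is a $(200,\delta_0)$-DP algorithm that outputs scores $Z^E(t)\in[0,\infty]$, each computed from the events before $t$, with the following property. For every $E\subseteq\{0,\dots,2^L-1\}$, independent runs on $E$ and on $\emptyset$ satisfy
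\[
\sum_{t\in E}\Pr\big[Z^E(t)\le Z^\emptyset(t)\big]=O\Big(\min\big\{L,\ L^{2/3}+\sqrt{L\log(1/\delta_0)}\big\}\Big).
\]
\end{theorem}

\subsection{From Scores to Hypotheses}

We keep one score for each example $(x,y)$ and predict at $x$ the label with the larger score. On a realizable stream, the wrong label has no events. Subsampling then reduces the privacy parameter from a constant to $\eps$.

\begin{theorem}\label{thm:upper}
Let $|\X|=d$, $0<\eps\le1$ and $0\le\delta\le1$. The class $\{0,1\}^\X$ has an $(\eps,\delta)$-DP online learner with mistake bound $O(\min\{T,\ d\,\Psi(T,\eps,\delta)\})$ against oblivious adversaries.
\end{theorem}

\subsection{Comparing to the Lower Bound}

The class $\{0,1\}^{[d]}$ has Littlestone dimension $d$. If $\eps T\ge d^2$, then $\log(2+\eps T/d)\ge\frac12\log(2+\eps T)$, so for $d\ge2$ Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to an absolute constant. For a general finite class, we may identify points that no hypothesis tells apart. This leaves at most $2^{|\HH|}$ points, and we obtain the following.

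\begin{corollary}\label{cor:tight}
Let $0<\eps\le1$ and $0\le\delta\le1$. Every finite class $\HH$ with two non-complementary hypotheses has optimal $(\eps,\delta)$-DP mistake bound $\Theta_\HH(\Psi(T,\eps,\delta))$. For $\{0,1\}^{[d]}$ with $d\ge2$ and $\eps T\ge d^2$, the optimal bound is $\Theta(d\,\Psi(T/d,\eps,\delta))$.
\end{corollary}

Finiteness cannot be dropped. Combining our learner with results of \citet{clnss} and \citet{hanneke} gives a dichotomy.

\begin{corollary}\label{cor:finite}
Let $\eps=0.01$ and $T^{-o(1)}\le\delta\le1/(20\log T)$. A class has $(\eps,\delta)$-DP learners with mistake bound $o(\log T)$ if and only if it is finite.
\end{corollary}

\section{Discussion}

We have determined how the private mistake bound of a finite class depends on $T$, $\eps$ and $\delta$. Three matters remain open.

\paragraph*{Adaptive adversaries.} Theorem~\ref{thm:lower} applies to adaptive adversaries, but Theorem~\ref{thm:upper} does not. An adversary who sees the hypotheses can wait for a false alarm. We do not know whether this restores the $\Omega(\log T)$ bound for finite classes at $\delta\approx1/\log T$.

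\paragraph*{Dependence on the class.} The factor $d$ in Theorem~\ref{thm:lower} is the best that holds for all classes of Littlestone dimension $d$. Particular classes may need more, and we do not identify the constant in $\Theta_\HH$.

\paragraph*{Constants.} We have not optimized constants. The one in Theorem~\ref{thm:upper} is very large, because we subsample an algorithm with a large constant privacy parameter. The theorem settles the rate and does not give a practical learner.

\newpage
\appendix

\section{Additional Preliminaries}

The following is Theorem~1.1 of \citet{bk}, combined with $\cot x\le1/x$. We need only that the norm grows linearly in $p$, which is classical.

\begin{theorem}[Discrete Hilbert Transform]\label{thm:hilbert}
For every real $p\ge2$ and every finitely supported real sequence $(x_j)_{j\in\ZZ}$,
\[
\sum_j\Big|\sum_{j'\ne j}\frac{x_{j'}}{j'-j}\Big|^p\le\Big(\pi\cot\frac{\pi}{2p}\Big)^p\sum_j|x_j|^p\le(2p)^p\sum_j|x_j|^p.
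\]
\end{theorem}

\begin{theorem}[Bernstein's Inequality]
Let $Y$ be a sum of independent random variables, each within $K$ of its mean. If $\mu=\E Y>0$, then
\[
\Pr[Y\le0]\le\exp\Big(-\frac{\mu^2}{2\operatorname{Var}Y+2K\mu/3}\Big).
\]
\end{theorem}

\section{Proofs from Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:single}}

Grouping the harmonic series into dyadic ranges gives, for every integer $m\ge1$,
\begin{equation}\label{eq:harm}
\nu_{2^m}\ge m/2\qquad\text{and}\qquad\sum_{1\le v<2^m}1/v\le m.
\end{equation}
For $g:\ZZ_N\to\mathbb{R}$, define $D_Rg(s)=\E_{v\sim\kappa_R}[g(s+v)-g(s-v)]$, with arithmetic modulo $N$. We first move Theorem~\ref{thm:hilbert} to $\ZZ_N$ by the standard transference argument~\citep{calderon}.

\begin{lemma}\label{lem:transfer}
If $p\ge2$ and $R\ge2^m$, then $\|D_Rg\|_p\le\frac{4p}{m}\|g-\bar g\|_p$.
\end{lemma}
\begin{proof}
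Since $D_R$ maps constants to zero, we may assume $\bar g=0$. For $w\in\ZZ_N$ and $0\le j<R$, put
\[
G(w,j)=\sum_{0\le j'<R,\ j'\ne j}\frac{g(w+j')}{j'-j}.
\]
Theorem~\ref{thm:hilbert} gives $\sum_{j<R}|G(w,j)|^p\le(2p)^p\sum_{j<R}|g(w+j)|^p$. A difference $j'-j=v$ occurs for $R-|v|$ pairs, so
\[
\frac1R\sum_{j<R}G(s-j,j)=\sum_{0<|v|<R}\frac{R-|v|}{Rv}\,g(s+v)=\nu_RD_Rg(s).
\]
Apply Jensen's inequality to the average over $j$, and then average over $s$. With $w$ uniform in $\ZZ_N$, we get
\[
\nu_R^p\|D_Rg\|_p^p\le\frac1R\sum_{j<R}\E_w|G(w,j)|^p\le(2p)^p\|g\|_p^p.
\]
Finally, $\nu_R\ge m/2$ by~\eqref{eq:harm}.
\end{proof}

The next lemma bounds the effect of one group.

\begin{lemma}\label{lem:step}
Let $N$ be a perfect square, $2^m\le R\le\sqrt N$ and $p\ge2$. Let $P$ and $(P_s)_{s\in\ZZ_N}$ be finitely supported laws on functions $g:\ZZ_N\to[0,1]$. Suppose that
\begin{enumerate}
\item $P_s(O)\le e^pP(O)+\eta$ for all $s$ and $O$;
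\item for every $s\le N-\sqrt N$, the vector $(g(x))_{0\le x<s}$ has the same law under $P_s$ as under $P$.
\end{enumerate}
If $s$ is uniform in $\ZZ_N$ and $v\sim\kappa_R$ is independent of it, then
\[
\Big|\E_{s,v}\E_{P_s}[g(s+v)]-\E_P[\bar g]\Big|\le\frac{11p}{m}\big(\E_P\|g-\bar g\|_p^p\big)^{1/p}+\eta+\frac2{\sqrt N}.
\]
\end{lemma}
\begin{proof}
We have
\[
\E_{s,v}\E_{P_s}[g(s+v)]=\E_{s,v}\E_{P_s}[g(s-v)]+\E_s\E_{P_s}[D_Rg(s)].
\]
If $\sqrt N\le s\le N-\sqrt N$, then $0\le s-v<s$, and so $\E_{P_s}[g(s-v)]=\E_P[g(s-v)]$. Also, $s-v$ is uniform in $\ZZ_N$. Hence the first term on the right is within $2/\sqrt N$ of $\E_P[\bar g]$.

For the second term, let $\mu_s$ be the pointwise minimum of the measures $P_s$ and $e^pP$. By the first assumption, $P_s-\mu_s$ has mass at most $\eta$. The measure $\mu_s$ has mass at most $1$, and $|D_Rg|\le1$. H\"older's inequality therefore gives
\[
\E_s\E_{P_s}|D_Rg(s)|\le\eta+\Big(\E_s\int|D_Rg(s)|^p\,d\mu_s(g)\Big)^{1/p}\le\eta+e\,\big(\E_P\|D_Rg\|_p^p\big)^{1/p}.
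\]
Now use Lemma~\ref{lem:transfer} and $4e\le11$.
\end{proof}

We next add up the effects of the groups.

\begin{lemma}\label{lem:hard}
Let $p\ge2$, and run Algorithm~\ref{alg:hard} with $c=\lfloor p/\eps\rfloor$. Put $\zeta=ce^p\delta+2/R'$. Suppose that $ncN^n\le T$, that $n\zeta\le\gamma$, and that
\begin{equation}\label{eq:either}
n\le\frac{\gamma m}{11p}\qquad\text{or}\qquad p=2\ \text{ and }\ n\le\Big(\frac{\gamma m}{44}\Big)^2.
\end{equation}
Let $y$ be an independent uniform bit. Then for each $(i,j)$, an $(\eps,\delta)$-DP learner run on $S^y(E)$ errs in round $t_{i,j}$ with probability at least $1/2-4\gamma$.
\end{lemma}
\begin{proof}
Fix a pair $(i^*,j^*)$ and write $t^*=t_{i^*,j^*}$. For now, fix the label $y$ as well. For a slot $\sigma$, let $f(\sigma)$ be the value at $u$ of the hypothesis published in round $(i^*,j^*)$ of $\sigma$.

\emph{Intermediate streams.} For $0\le i<i^*$, let $E_i$ consist of the first $i$ groups, and let $J_i'=J_i$. Let $E_{i^*}$ consist of the first $i^*$ groups with $t^*$ removed, and let $J'_{i^*}$ be the child of $J_{i^*-1}$ that contains $t^*$. Let $F_i$ be the average of $f$ over the slots below $J_i'$ in a run on $S^y(E_i)$. Given $E_{i^*}$ and $J'_{i^*}$, the slot of $t^*$ is uniform below $J'_{i^*}$. Thus $\E F_{i^*}$ is the probability that $h_{t^*}(u)=1$ on $S^y(E_{i^*})$. We claim that
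\begin{equation}\label{eq:drift}
|\E F_{i^*}-\E F_0|\le2\gamma.
\end{equation}

\emph{One step.} Let $1\le i\le i^*$, and condition on the first $i-1$ iterations of Algorithm~\ref{alg:hard}. Let $g(x)$ be the average of $f$ over the slots below child $x$ of $J_{i-1}$. Let $P$ be the law of $g$ on $S^y(E_{i-1})$, and let $P_s$ be its law on $S^y(E_i)$ given $s_i=s$. The two streams differ in at most $c$ rounds. By group privacy, the first assumption of Lemma~\ref{lem:step} holds with $\eta=ce^p\delta$. If $s\le N-\sqrt N$, all new events lie below children with index greater than $s$. The learner is online, so the second assumption holds too.

Now $F_{i-1}$ is distributed as $\bar g$ under $P$, and $F_i$ is distributed as $g(s_i+v)$ under $P_{s_i}$. Here $v=v_i\sim\kappa_{R'}$ if $i<i^*$, and $v=v_{i^*,j^*}\sim\kappa_R$ if $i=i^*$. In both cases $v$ is independent of $(s_i,E_i)$, so Lemma~\ref{lem:step} applies. Since $|g-\bar g|\le1$, it gives
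\[
|\E F_i-\E F_{i-1}|\le11p/m+\zeta .
\]
Summing over $i$ proves~\eqref{eq:drift} in the first case of~\eqref{eq:either}.

\emph{The second case of~\eqref{eq:either}.} Let $V_i$ be the mean of $\E_P\|g-\bar g\|_2^2$ over the first $i-1$ iterations. Lemma~\ref{lem:step} and Jensen's inequality give
\begin{equation}\label{eq:first}
|\E F_i-\E F_{i-1}|\le\frac{22}m\sqrt{V_i}+\zeta .
\end{equation}
The assumptions of that lemma also hold for the laws of $g^2$. We have $\overline{g^2}=\bar g^2+\|g-\bar g\|_2^2$ and $\|g^2-\overline{g^2}\|_2\le\|g^2-\bar g^2\|_2\le2\|g-\bar g\|_2$. Applying the lemma to $g^2$ therefore gives
\[
\E F_i^2\ge\E F_{i-1}^2+V_i-\frac{44}m\sqrt{V_i}-\zeta\ge\E F_{i-1}^2+\frac{V_i}2-\frac{44^2}{2m^2}-\zeta .
\]
As $0\le F_i\le1$, summing yields $\sum_iV_i\le2(1+\gamma^2/2+\gamma)\le4$. By~\eqref{eq:first} and the Cauchy--Schwarz inequality, $|\E F_{i^*}-\E F_0|\le44\sqrt n/m+n\zeta\le2\gamma$. This proves~\eqref{eq:drift}.

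\emph{Returning to the full stream.} The value $\E F_0$ does not depend on $y$, because $E_0$ is empty. Averaging over the two labels, \eqref{eq:drift} shows that $h_{t^*}(u)\ne y$ on $S^y(E_{i^*})$ with probability at least $1/2-2\gamma$.

Suppose that $v_{i^*}\ge R$ and $s_{i^*}\le N-R'$. Then $s_{i^*}+v_{i^*,j^*}<s_{i^*}+v_{i^*}<N$, so all later groups come after $t^*$. The streams $S^y(E)$ and $S^y(E_{i^*})$ then agree before round $t^*$, and with the same coins the learner publishes the same $h_{t^*}$ on both. By~\eqref{eq:harm}, $\Pr[v_{i^*}<R]\le m/(am/2)\le\gamma$. Also $\Pr[s_{i^*}>N-R']\le1/R'\le\zeta\le\gamma$. Subtracting these two probabilities finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $X=\eps\Psi(T,\eps,\delta)$, so that
\[
X=\min\{\eps T,\ \eps/\delta,\ L,\ L^{2/3}+\sqrt{L\lambda}\}.
\]
Put $a=\lceil2/\gamma\rceil$, $b=4a+2$ and $\theta=\gamma/(11b)$. Let $X_0\ge2$ be a sufficiently large constant depending only on $\gamma$.

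Suppose first that $X\le X_0$. Take $k=\min\{T,1+\lfloor\gamma/(2\eps+\delta)\rfloor\}$ and $E=[k]$. Then $k\ge\frac\gamma3\min\{T,1/\eps,1/\delta\}=\Omega_\gamma(\Psi)$. Changing one example moves the output law by at most $e^\eps-1+\delta\le2\eps+\delta$ in total variation. So for each $t\in[k]$, the law of $h_t(u)$ is within $\gamma$ of its law on the all-dummy stream. The learner thus errs in round $t$ with probability at least $1/2-\gamma$.

Now let $X>X_0$. We claim that it suffices to find $p\ge2$ and integers $m,n\ge1$ that satisfy~\eqref{eq:either} and
\begin{equation}\label{eq:suff}
mn\le L/b,\qquad npe^p\delta/\eps\le\gamma/2,\qquad np=\Omega_\gamma(X).
\end{equation}
Indeed, \eqref{eq:either} implies $p\le m$, $n\le m^2$ and $m\ge22/\gamma$. Hence $nc\le nm/\eps\le2^{mn}/\eps$, and since $\eps T\ge2$,
\[
ncN^n\le2^{(2a+1)mn}/\eps\le\sqrt{2+\eps T}/\eps\le T.
\]
As $a\ge20$, we also have $2n/R'\le2m^22^{-am}\le1/m\le\gamma/2$, and so $n\zeta\le\gamma$. Lemma~\ref{lem:hard} then gives the theorem with $k=nc\ge np/(2\eps)$. It remains to choose the parameters.

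\emph{Case 1: $X\le2L^{2/3}$.} Take $p=2$, $m=\lfloor\theta\sqrt X\rfloor$ and $n=\lfloor(\gamma m/44)^2\rfloor$. For large $X_0$ we have $n\ge1$ and $n=\Omega_\gamma(X)$. Moreover, $mn\le m^3\le3\theta^3L\le L/b$, and $npe^p\delta/\eps\le15\theta^2X\delta/\eps\le15\theta^2\le\gamma/2$.

\emph{Case 2: $X>2L^{2/3}$.} Here $2L^{2/3}<X\le2\sqrt{L\lambda}$, so $X_0<X\le L<\lambda^3$. Take
\[
m=\lfloor\theta X\rfloor,\qquad p=bm^2/L,\qquad n=\lfloor\gamma m/(11p)\rfloor .
\]
For large $X_0$ we have $m\ge\theta X/2$, and so $p\ge b\theta^2L^{1/3}\ge2$. From $m\le\theta L$ we get $p\le b\theta m=\gamma m/11$. Thus $n\ge1$ and $np\ge\gamma m/22=\Omega_\gamma(X)$. Also $mn\le m^2/p=L/b$. The middle condition of~\eqref{eq:suff} is trivial if $\delta=0$. Otherwise, use $p\le4b\theta^2\lambda\le\lambda/4$ and $np\le X<\lambda^3$ to get
\[
npe^p\,\frac\delta\eps\le\frac{\lambda^3e^{\lambda/4}}{2^\lambda-2}.
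\]
This is at most $\gamma/2$ for large $X_0$, because $\lambda>X_0^{1/3}$ and $e^{1/4}<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\gamma=(1/2-\beta)/5$, $T'=\lfloor T/d\rfloor$ and $d'=\max\{1,d-1\}$. Let $k$ be given by Theorem~\ref{thm:single} for horizon $T'$. Since $T'\ge T/(2d)$, we have $k=\Omega_\gamma(\Psi(T/d,\eps,\delta))$. The stream consists of $d'$ phases of $T'$ rounds, followed by dummies. Each phase uses a fresh set of events from Theorem~\ref{thm:single} and a fresh uniform label.

If $d=1$, take two non-complementary hypotheses. The dummy is a point where they agree, with their common label, and $u$ is a point where they disagree. If $d\ge2$, take a shattered tree of depth $d$. The dummy is its root with label $0$. The first phase uses the point at the $0$-child of the root. Each later phase uses the child of the previous node selected by the previous label. In both cases the stream is realizable.

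Condition on the examples in the earlier phases. The learner's behavior in the current phase is then that of an $(\eps,\delta)$-DP online learner with horizon $T'$, so Theorem~\ref{thm:single} applies. Let $M$ count the mistakes in the rounds of all events. Then $M\le d'k$ and $\E M\ge(1/2-4\gamma)d'k$. It follows that
\[
\Pr[M\ge\gamma d'k]\ge1/2-5\gamma=\beta .
\]
The random stream is independent of the learner's coins, so some fixed stream satisfies the same inequality.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:score}}

An $\Alarm$ whose inputs so far sum to $W$ has not fired with probability $1/(1+W)$. Its privacy guarantee is as follows.

\begin{lemma}\label{lem:alarm}
Let $(w_j)$ and $(w_j')$ be finite input sequences of equal length with $w_j\le e^\alpha w_j'+\eta_j$ and $w_j'\le e^\alpha w_j+\eta_j$, where $\eta_j\ge0$ and $\eta=\sum_j\eta_j\le e^\alpha-1$. Then the laws of the step at which $\Alarm$ fires, with $\infty$ meaning never, are $(3\alpha,\eta)$-close.
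\end{lemma}
\begin{proof}
Let $W_j,W_j'$ be the partial sums and $P,P'$ the two laws. We have $1+W_j'\le1+\eta+e^\alpha W_j\le e^\alpha(1+W_j)$. Hence $P(\infty)\le e^\alpha P'(\infty)$, and
\[
P(j)=\frac{w_j}{(1+W_{j-1})(1+W_j)}\le\frac{e^\alpha w_j'}{(1+W_{j-1})(1+W_j)}+\eta_j\le e^{3\alpha}P'(j)+\eta_j .
\]
Sum over any set of outcomes. The reverse inequality follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:private}
Algorithm~\ref{alg:score} is $(200,\delta_0)$-DP.
\end{lemma}
\begin{proof}
Let $E'=E\cup\{s_0\}$ with $s_0\notin E$, and condition on all the $j_{i,b}$. The inputs of each alarm are then determined by the set of events. So the alarms fire independently, and the scores are a function of their firing times.

Consider the guard. For each $j$, the event $s_0$ can belong to $C_{\Lambda,j}(t)$ only if $\lfloor t\rfloor_{j\Lambda}=\lfloor s_0\rfloor_{j\Lambda}$. At most $2^\Lambda$ such $t$ are multiples of $2^{(j-1)\Lambda}$. Thus at most $L2^\Lambda$ inputs change, each from some $w$ to $16w+15\cdot4^{-\Lambda}$. Lemma~\ref{lem:alarm} applies with $e^\alpha=16$ and $\eta\le15L2^{-\Lambda}\le\delta_0$. The two laws for the guard are therefore $(9,\delta_0)$-close.

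Now fix a scale $i<I$, and consider the pairs $(s',s)$ in which $s'$ is an $i$-predecessor of $s$. Adding $s_0$ creates at most $16c_i$ pairs, since every new pair contains $s_0$. It destroys only pairs with $s'<s_0<s$ whose ranks in $E$ differ by exactly $8c_i$, and there are at most $8c_i$ of those. Each pair contributes $1/(8c_i)$ to exactly one weight. Writing $\omega'$ for the weights of $E'$, we get
\begin{equation}\label{eq:sens}
\sum_b\sum_s|\omega_{i,b}(s)-\omega'_{i,b}(s)|\le3 .
\end{equation}
Each alarm of $(i,b)$ is active during an interval $U$ of rounds and uses only the weights of events in $U$. For fixed $(i,b)$ these intervals are disjoint. Let $\Delta=\sum_{s\in U}|\omega_{i,b}(s)-\omega'_{i,b}(s)|$. Every input of this alarm changes by a factor of at most $2^{10r_i\Delta/c_i}$ in either direction. By Lemma~\ref{lem:alarm} and $30\ln2\le21$, its two laws are $(21r_i\Delta/c_i,0)$-close. By~\eqref{eq:sens}, the sum of these parameters over all alarms is at most
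\[
63\sum_{i<I}\frac{r_i}{c_i}\le63\sum_{i<I}(2^{-i}+2^{i-I})\le189 .
\]
Composing with the guard proves the lemma.
\end{proof}

For accuracy we need three properties of the parameters.

\begin{claim}\label{cla:par}
The parameters in~\eqref{eq:par} satisfy $c_im_i\le K$ for all $i$, and
\[
\sum_{i<I}c_iB_i\le2K,\qquad\sum_{i<I}(c_im_i)^2B_i4^{-r_i}\le14K^2 .
\]
\end{claim}
\begin{proof}
The bound $c_im_i\le K$ is immediate. Since $K\ge\Lambda\ge c_i$, we have $\lfloor K/c_i\rfloor\ge K/(2c_i)$, and so $1/m_i\le1/(L^{1/3}c_i)+2c_i/K$. Using $B_i\le1+L/(r_im_i)$, $r_i\ge2^i$ and $c_i^2/r_i\le2^{I+i}$, we obtain
\[
\sum_{i<I}c_iB_i\le\sum_{i<I}\Big(4^i+\frac{L^{2/3}}{2^i}+\frac{2L\,2^{I+i}}K\Big)\le\Lambda+2L^{2/3}+\frac{2L\Lambda}K\le2K .
\]
Next, $m_i\le2L^{1/3}c_i$ gives
\[
(c_im_i)^2B_i\le K^2+\frac{c_i^2m_iL}{r_i}\le K^2+\frac{2L^{4/3}c_i^3}{r_i}\le K^2(1+2\cdot32^i).
\]
Finally, $4^{-r_i}\le4^{-2^i}$ and $\sum_{i\ge0}(1+2\cdot32^i)4^{-2^i}<14$.
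\end{proof}

Let $N_t=|E\cap[0,t)|$. Call $t$ \emph{heavy} if $|C_{\Lambda,j}(t)|\ge\Lambda$ for some $j$, and \emph{light} otherwise.

\begin{lemma}\label{lem:light}
If $t$ is light and $N_t\ge128K$, then $\Pr[Z^E(t)\le Z^\emptyset(t)]\le\exp(-N_t/(160K))$.
\end{lemma}
\begin{proof}
Call band $j$ of scale $i<I$ \emph{medium} if $c_i\le|C_{r_i,j}(t)|<4c_i$. Let $n_i$ be the number of medium bands of scale $i$.

\emph{Medium bands cover all events.} The widths $r_i$ are increasing powers of $2$. So each cluster of width $r_i$ is contained in a cluster of width $r_{i+1}$. Given an event $s<t$, let $i\le I$ be the largest scale at which the cluster of width $r_i$ containing $s$ has at least $c_i$ events. Such a scale exists because $c_0=1$. It is less than $I$ because $r_I=c_I=\Lambda$ and $t$ is light. By maximality, that cluster has fewer than $c_{i+1}=4c_i$ events, so its band is medium. Hence
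\begin{equation}\label{eq:cover}
N_t\le4\sum_{i<I}c_in_i .
\end{equation}

\emph{Most medium bands carry large weight.} Call a medium band \emph{good} if its block contains at least eight medium bands of larger index. Scale $i$ has at least $n_i-8B_i$ good bands. Let $j$ be a good band in block $b$, and let $s\in C_{r_i,j}(t)$. By~\eqref{eq:ultra}, $\ell(s',t)$ is non-increasing in $s'<t$. The eight larger bands thus supply at least $8c_i$ events $s'<s$ with $\ell(s',t)$ in block $b$. It follows that $s$ has exactly $8c_i$ $i$-predecessors and, by monotonicity, that $\ell(s',t)$ lies in block $b$ for each of them. Fewer than $4c_i$ of them belong to $C_{r_i,j}(t)$. The others have $\ell(s',t)>\ell(s,t)$, so $\ell(s',s)=\ell(s',t)$ by~\eqref{eq:ultra}. Therefore $\omega_{i,b}(s)\ge1/2$, and
\begin{equation}\label{eq:weight}
\sum_{s\in C_{r_i,j}(t)}\omega_{i,b}(s)\ge c_i/2 .
\end{equation}

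\emph{The mean.} Define
\[
Y=\sum_{i<I}\sum_{b\in[B_i]}c_im_i\big(A^E_{i,b}(t)-A^\emptyset_{i,b}(t)\big),\qquad\mu=\E Y .
\]
The guard never fires on the empty set, so $Z^E(t)\le Z^\emptyset(t)$ implies $Y\le0$. All the indicators in $Y$ are independent.

Fix $(i,b)$, and compare the firing probabilities in the two runs given $j_{i,b}=j$. On the empty set, the current alarm has received at most $2^{r_i}$ inputs, each equal to $8^{-r_i}$. It has thus fired with probability at most $4^{-r_i}\le1/4$. On $E$ each input is at least as large, and hence so is the probability. If $j$ is good, then by~\eqref{eq:weight} the input at time $\lfloor t\rfloor_{(j-1)r_i}$ is at least $4^{r_i}\ge4$. The probability on $E$ is then at least $4/5$, so the two probabilities differ by at least $1/2$. Each band is drawn with probability $1/m_i$. By~\eqref{eq:cover} and Claim~\ref{cla:par},
\[
\mu\ge\sum_{i<I}\frac{c_i}2(n_i-8B_i)\ge\frac{N_t}8-8K\ge\frac{N_t}{16}\ge8K .
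\]

\emph{The variance.} We have just seen that $\E A^\emptyset_{i,b}(t)\le4^{-r_i}$ and $\E A^E_{i,b}(t)\ge\E A^\emptyset_{i,b}(t)$. The variance of an indicator is at most its mean. So by Claim~\ref{cla:par},
\begin{align*}
\operatorname{Var}Y&\le\sum_{i,b}(c_im_i)^2\big(\E A^E_{i,b}(t)-\E A^\emptyset_{i,b}(t)\big)+2\sum_{i,b}(c_im_i)^2\,\E A^\emptyset_{i,b}(t)\\
&\le K\mu+28K^2\le4.5K\mu .
\end{align*}
Bernstein's inequality now gives $\Pr[Y\le0]\le\exp(-\mu/(10K))\le\exp(-N_t/(160K))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Note that $N_t$ takes distinct values as $t$ ranges over $E$.

Suppose first that $\delta_0\le2^{-L}$, so that the required bound is $O(L)$. Use a single $\Alarm$ with input $2^{N_t-2L}$ at time $t$, and let the score be the indicator that it has fired. This is $(3\ln2,0)$-DP by Lemma~\ref{lem:alarm}. On the empty set it ever fires with probability at most $2^{-L}$. On $E$ it has not fired by time $t$ with probability at most $2^{2L-N_t}$. The sum in the theorem is therefore at most
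\[
|E|\,2^{-L}+\sum_{n\ge0}\min\{1,2^{2L-n}\}\le2L+3 .
\]

Now suppose that $\delta_0>2^{-L}$, and use Algorithm~\ref{alg:score}. Its score at time $t$ uses only events before $t$, and Lemma~\ref{lem:private} gives privacy. Let $t$ be heavy, and let $q$ be the size of its largest cluster of width $\Lambda$. Then $q\ge\Lambda$ and $q\ge N_t/L$. By time $t$ the guard has received the input $4^{-\Lambda}(16^q-1)$. It has thus failed to fire with probability at most
\[
4^\Lambda16^{-q}\le4^{-q}\le2^{-\Lambda-N_t/L}.
\]
If it has fired, then $Z^E(t)=\infty>Z^\emptyset(t)$. Combining this with Lemma~\ref{lem:light} and $2^\Lambda\ge15L$ gives
\[
\sum_{t\in E}\Pr[Z^E(t)\le Z^\emptyset(t)]\le128K+1+\sum_{n\ge1}2^{-\Lambda-n/L}+\sum_{n\ge1}e^{-n/(160K)}=O(K).
\]
Finally, $\Lambda\le4\log(15L/\delta_0)=O(L)$ and $\sqrt{L\log(15L)}=O(L^{2/3})$. Hence $K=O(L^{2/3}+\sqrt{L\log(1/\delta_0)})$, which is also $O(L)$.
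\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the following form of amplification by subsampling.

\begin{lemma}\label{lem:sample}
Let $q\ge1$ be an integer, and let $\A$ be a learner with mistake bound $M$ for $\lceil T/q\rceil$ rounds. Then there is a $(0,1/q)$-DP learner $\A'$ with mistake bound at most $qM$ for $T$ rounds. If $\A$ is $(\eps_1,\delta_1)$-DP, then $\A'$ is also $(e^{\eps_1}/q,\delta_1/q)$-DP.
\end{lemma}
\begin{proof}
Cut the stream into batches of $q$ rounds. During a batch, $\A'$ publishes the current hypothesis of $\A$. At the end of the batch, it gives $\A$ a uniformly random example from the batch. The last batch does not affect the output, and for counting mistakes we may pad it by repeating an example. The subsampled stream is realizable and independent of the coins of $\A$. The hypothesis used in a batch is independent of the sample from that batch. So the expected number of mistakes of $\A'$ is at most $qM$.

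Let $S,S'$ differ in a round $t$ outside the last batch, and condition on the samples from all batches that do not contain $t$. Let $P$ be the output law on $S$ given that $t$ is sampled. If $t$ is not sampled, the two runs coincide. Thus
\[
\Pr[\A'(S)\in O]\le\Pr[\A'(S')\in O]+P(O)/q .
\]
As $P(O)\le1$, the first privacy claim follows. Every possible subsample of $S'$ differs in at most one entry from the subsample that defines $P$. Averaging over them gives $P(O)\le e^{\eps_1}\Pr[\A'(S')\in O]+\delta_1$. The second claim follows from $1+x\le e^x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L,\lambda$ be as in~\eqref{eq:psi}, and put $\delta_0=\min\{1,\delta/\eps\}$. Then $\log(1/\delta_0)\le\lambda$ and $\lceil L\rceil\le2L$. We first build a learner for $2^{\lceil L\rceil}$ rounds. For each $(x,y)\in\X\times\{0,1\}$, run an independent copy of the algorithm of Theorem~\ref{thm:score} on the set of rounds whose example is $(x,y)$. Let $h_t(x)=1$ exactly when $(x,1)$ has a larger score than $(x,0)$ at time $t$.

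Replacing an example changes two of these sets by one element each, so the learner is $(400,2\delta_0)$-DP. On a realizable stream, fix $x$ and let $E$ be the set of rounds in which it appears. The wrong label at $x$ has no events, so a mistake at $t\in E$ requires $Z^E(t)\le Z^\emptyset(t)$. Summing over $x$, the mistake bound is $O(d\min\{L,L^{2/3}+\sqrt{L\lambda}\})$.

Apply Lemma~\ref{lem:sample} with $q=\lceil e^{400}/\eps\rceil$. This is possible because $\lceil T/q\rceil\le1+\eps T\le2^{\lceil L\rceil}$. The result is $(\eps,\delta)$-DP and attains the last two terms of~\eqref{eq:psi}, multiplied by $O(d)$. For $\delta>0$, applying the same lemma with $q=\lceil1/\delta\rceil$ to the learner that memorizes labels gives the known bound $O(d/\delta)$. A constant learner makes at most $T$ mistakes. We use whichever of these three learners has the best guarantee.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}

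\begin{proof}
If $\delta=T^{-o(1)}$, then $\Psi(T,\eps,\delta)=o(\log T)$. Theorem~\ref{thm:upper} therefore covers all finite classes.

For the converse we use two known results. By \citet{hanneke}, an infinite class has infinite Littlestone dimension or infinite star number. The latter means that there are arbitrarily large finite sets $Y\subseteq\X$ with hypotheses $h$ and $(h_x)_{x\in Y}$ in $\HH$ such that, within $Y$, $h_x$ differs from $h$ exactly at $x$. By \citet[Theorem~11]{clnss}, every $(0.01,1/(20\log T))$-DP learner for point functions on $T+1$ elements makes $\Omega(\log T)$ mistakes with constant probability on some realizable stream of length $T$.

If the Littlestone dimension is infinite, Theorem~\ref{thm:lower} with $d=T$ gives $\Omega(T)$ mistakes. Otherwise take a set $Y$ as above with $|Y|=T+1$. Adding $h$ modulo $2$ to all labels and hypotheses turns a learner for $\HH$ into a learner for point functions on $Y$, with the same privacy and the same mistakes. Its mistake bound is thus $\Omega(\log T)$.
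\end{proof}

\end{document}
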